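# On the Existence of Exact Multi-Index Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks whether posterior laws discretized in $d$ directions always possess the couplings that multi-index Monte Carlo (MIMC) requires. Jasra, Kamatani, Law and Zhou [9] replace an exact coupling by a reweighted approximate one, because exact couplings are hard to sample. We show that an exact coupling with a product variance rate need not exist at all. Suppose that the mixed differences of the model are $O(h_1\cdots h_d)$. Among couplings of all the posteriors on one probability space, the best variance that can be guaranteed is of the order of the product of the *two* smallest $h_i$, for every $d\ge2$. Reweighting attains $(h_1\cdots h_d)^2$. If a new exact coupling is allowed for each increment, the rate $h_1\cdots h_d$ can still fail when $d=7$, and the variance exponent can be as small as $O(\sqrt d)$. The lower bounds are obtained for two-state models and come from divisibility by a prime.

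**Key words:** Multi-Index Monte Carlo, Couplings, Importance Sampling, Lower Bounds.

## 1 Introduction

Many posterior distributions can only be computed after discretization in several directions, such as space and time. The MIMC method [7] expands an expectation into mixed differences, each involving up to $2^d$ discretizations. It is efficient when these can be coupled so that the variance of a mixed difference is a product of $d$ small factors.

For posteriors such couplings are not readily simulated. The method of [9] therefore samples an *approximate coupling* and corrects each marginal with an importance weight. The same device underlies the sequential methods of [13, 15], and [13] proves the canonical complexity for a ratio estimator. In these works the weights are a response to a computational difficulty. We ask whether they could be dispensed with if that difficulty were removed: does an exact coupling with a product rate exist?

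For one direction there is always a maximal coupling, and couplings based on Markov chains or transport are studied in [3, 5, 14]. The closest general result that we know is that of Angel and Spinka [1]; see also [12]. Any countable family of laws on $\mathbb R$ can be coupled so that each pair disagrees with probability at most twice its total variation distance. Applied to a mixed difference, this gains one small factor.

We prove that two factors can always be gained, and that a third cannot. When the error is $h$ in every direction, the results are as follows.

| Coupling | Worst-case variance of an increment |
|---|---|
| Approximate, with weights | $O(h^{2d})$ |
| Exact, chosen separately for each increment | at least of order $h^{\kappa(d)}$, with $\kappa(7)=6$ and $\kappa(d)\le5\sqrt d$ |
| Exact, on one probability space | of order $h^2$, for every $d\ge2$ |

Hence weights can change the complexity exponent. As $d\to\infty$, the worst-case exponent of MIMC with the best exact couplings tends to the one obtained with no coupling. We also find that the hypotheses of the variance theorem in [9] do not imply its conclusion, whichever prior coupling is used.

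Section 2 fixes the model and the notions of coupling. Section 3 states the results and proves the upper bounds. Section 4 constructs the counterexamples. The appendices contain the algebraic construction behind the main lower bound, and a coupling lemma.

## 2 Modelling Context

Let $d\ge2$, $[d]=\{1,\dots,d\}$ and $w_1,\dots,w_d>0$. For $\alpha\in\mathbb N_0^d$ and $U\subseteq[d]$ put $|\alpha|=\sum_i\alpha_i$ and
$$
h_i(\alpha)=2^{-w_i\alpha_i},\qquad h_U(\alpha)=\prod_{i\in U}h_i(\alpha),\qquad h^{(r)}(\alpha)=\min_{|U|=r}h_U(\alpha).
$$
Thus $h^{(r)}$ is the product of the $r$ smallest $h_i$. Positive constants $c,C$ may depend on $d$, the rates and the model, but never on an index or a coupling.

For an array $(u_\alpha)$ let $\Delta_iu_\alpha=u_\alpha-u_{\alpha-e_i}$, the second term being omitted if $\alpha_i=0$. Set $\Delta_U=\prod_{i\in U}\Delta_i$ and $\Delta=\Delta_{[d]}$. Call $u$ *regular* if $|\Delta u_\alpha|\le Ch_{[d]}(\alpha)$ for all $\alpha$. Summing over the coordinates outside $U$ shows that this is equivalent to
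$$
|\Delta_Uu_\alpha|\le Ch_U(\alpha)\qquad\text{for all }\alpha\text{ and }U\subseteq[d].\tag{1}
$$
By the discrete product and quotient rules, products of regular arrays are regular, as is the reciprocal of a regular array bounded away from zero.

Let $P$ be a prior on $\mathsf X$, for instance the law of the noise driving a stochastic PDE. Given measurable likelihoods $g_\alpha\ge0$ and quantities of interest $\varphi_\alpha$, define
$$
\pi_\alpha(\mathrm dx)=g_\alpha(x)P(\mathrm dx)/Z_\alpha,\qquad Z_\alpha=P(g_\alpha).
$$

**Assumption 2.1 (Mixed regularity).** The arrays $g_\alpha(x)$ and $\varphi_\alpha(x)$ are regular, uniformly in $x$, and $\inf_\alpha Z_\alpha>0$.

Then $\pi_\alpha(\varphi_\alpha)$ is regular. The quantity to be estimated is its limit, $\sum_\alpha\Delta[\pi_\alpha(\varphi_\alpha)]$.

### 2.1 Exact and Approximate Couplings

Let $\square_\alpha=\{\beta\in\mathbb N_0^d:\alpha-\beta\in\{0,1\}^d\}$. A *local exact coupling* at $\alpha$ is a random vector $(X_\beta)_{\beta\in\square_\alpha}$ with $X_\beta\sim\pi_\beta$. It gives the increment and variance
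$$
Y_\alpha=\sum_{\beta\in\square_\alpha}(-1)^{|\alpha-\beta|}\varphi_\beta(X_\beta),\qquad V_\alpha=\operatorname{Var}[Y_\alpha].
$$
A *global exact coupling* is one family $(X_\beta)_{\beta\in\mathbb N_0^d}$ with these marginals, used for every increment. This is the basic setting of [7]. It covers every scheme that samples each $\pi_\beta$ from common random numbers, whether by rejection, transport maps or stationary Markov chains.

The *approximate coupling* of [9] draws $X$ from $\Pi_\alpha\propto G_\alpha P$. With the normalizing constants taken as known, as in the analysis there, its increment is
$$
\widetilde Y_\alpha=\frac{P(G_\alpha)}{G_\alpha(X)}\,\Delta\Big[\frac{\varphi_\alpha g_\alpha}{Z_\alpha}\Big](X).
$$
The array in brackets is regular. If $c\le G_\alpha\le C$, for example if $G_\alpha=1+\max_{\beta\in\square_\alpha}g_\beta$, it follows that
$$
\mathbb E[\widetilde Y_\alpha^2]\le Ch_{[d]}(\alpha)^2.\tag{2}
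$$
The choice $G_\alpha=\max_{\beta\in\square_\alpha}g_\beta$ made in [9] gives $|\widetilde Y_\alpha|\le C$ and $\mathbb E|\widetilde Y_\alpha|\le Ch_{[d]}$. It therefore has variance $O(h_{[d]})$ even when the likelihood is not bounded below.

## 3 Approach

For the upper bound we cut the likelihood into layers and run a rejection sampler on a random layer. For the lower bounds we use the fact that an unweighted sample gives an integer mass to every set. We arrange for these integers to satisfy a congruence that is incompatible with their means.

### 3.1 Method and Analysis

A sequence of *windows of width $n$* is a sequence $W_m=a^m+\{0,\dots,n-1\}^d$, $m\ge1$, where $a^m\in\mathbb N_0^d$ and $a_k^{m+1}\ge a_k^m+n$ for all $k$ and $m$.

**Proposition 3.1 (Main result).**

(a) Under Assumption 2.1 there is a global exact coupling such that $V_\alpha\le Ch^{(2)}(\alpha)$ for all $\alpha$.

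(b) There is an $n=n(d)$ with the following property. For any sequence of windows of width $n$, there is a model satisfying Assumption 2.1, with $\mathsf X=\{0,1\}$ and $\varphi_\alpha(x)=x$, in which every global exact coupling has
$$
\max_{\alpha\in W_m}V_\alpha\ge c\,h^{(2)}(a^m)\qquad\text{for all }m.
$$

Local couplings can evade (b), as Appendix B shows. They meet another obstruction once the quantity of interest is also discretized. Define
$$
\kappa(d)=\min\Big\{2\Big\lfloor\frac{d+1}p\Big\rfloor+2p-4:\ p\le d+1\text{ an odd prime}\Big\}.
$$
Then $\kappa(7)=6$. Also $\kappa(d)\le5\sqrt d$: take $p=3$ if $d\le4$, and otherwise a prime in $(\sqrt d,2\sqrt d]$, which exists by Bertrand's postulate.

**Proposition 3.2 (Local couplings).** Let $w_i=w$ for all $i$. There is a model satisfying Assumption 2.1, with $\mathsf X=\{0,1\}$, such that for all large odd $\ell$, every local exact coupling at $\alpha=(\ell,\dots,\ell)$ has $V_\alpha\ge c\,2^{-\kappa(d)w\ell}$.

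The lower bounds are proved in Section 4. The upper bound uses the next lemma, whose sampler is a layered form of the common rejection sampler in [1, 12].

**Lemma 3.1 (Layered rejection).** Under Assumption 2.1, suppose that $g_\alpha(x)=\sum_tD_t(\alpha,x)$, a countable sum of measurable terms with $0\le D_t\le\lambda_t$ and $\Lambda=\sum_t\lambda_t<\infty$. Let $s_{t,k}(\alpha)$ be the supremum of $|D_t(\beta,x)-D_t(\beta-e_k,x)|$ over $x$ and the edges $\{\beta-e_k,\beta\}$ of $\square_\alpha$, or zero if $\alpha_k=0$. If
$$
\sum_t\min_{k\in U}s_{t,k}(\alpha)\le Ch_U(\alpha)\qquad\text{for all }\alpha\text{ and }1\le|U|\le r,\tag{3}
$$
then some global exact coupling has $V_\alpha\le Ch^{(r)}(\alpha)$ for all $\alpha$.

*Proof.* Generate independent trials $(\xi,T,u)$. Here $\xi\sim P$ is independent of $(T,u)$, $\mathbb P(T=t)=\lambda_t/\Lambda$, and $u$ is uniform on $(0,\lambda_T)$. The index $\beta$ accepts a trial if $u<D_T(\beta,\xi)$, which has probability $g_\beta(\xi)/\Lambda$ given $\xi$. Let $X_\beta$ be the first $\xi$ that $\beta$ accepts. Then $X_\beta\sim\pi_\beta$, and every acceptance probability is at least $\rho=\inf_\beta Z_\beta/\Lambda>0$.

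Fix $\alpha$. Call a trial *$k$-sensitive* if the two ends of some edge of $\square_\alpha$ in direction $k$ decide differently. Given $T=t$, this has probability at most $2^ds_{t,k}/\lambda_t$. By (3), for $|U|\le r$, a trial is sensitive to every $k\in U$ with probability at most $Ch_U$.

Let $\tau$ be the first time by which every corner of $\square_\alpha$ has accepted. Let $\mathcal S$ be the set of directions to which some trial up to time $\tau$ is sensitive. If $\emptyset\ne U\subseteq\mathcal S$, there are a partition $U_1,\dots,U_j$ of $U$ and times $\tau_1<\dots<\tau_j\le\tau$ such that trial $\tau_i$ is sensitive to all of $U_i$. Moreover, some corner rejects the other $\tau_j-j$ trials before time $\tau_j$. For a fixed partition and fixed times, independence bounds the probability by $Ch_U(1-\rho)^{\tau_j-j}$. Summing gives
$$
\mathbb P(U\subseteq\mathcal S)\le Ch_U,\qquad|U|\le r.
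$$

On $\square_\alpha$, the sample $X_\beta$ does not depend on the coordinates of $\beta$ outside $\mathcal S$. Taking the differences in those directions first, (1) gives $|Y_\alpha|\le Ch_{[d]\setminus\mathcal S}$. So for $|U|=r$,
$$
\mathbb E[Y_\alpha^2]\le C\,\mathbb E|Y_\alpha|\le C\sum_{U'\subseteq U}\mathbb P(U'\subseteq\mathcal S)\,h_{U\setminus U'}\le Ch_U.\qquad\square
$$

*Proof of Proposition 3.1(a).* List the pairs $(k,j)$ with $k\in[d]$ and $j\ge1$ as $(k_t,j_t)_{t\ge1}$, so that $\eta_t=2^{-w_{k_t}j_t}$ is non-increasing. Then $\sum_{t'\ge t}\eta_{t'}\le C\eta_t$. Put $b^t=e_{k_1}+\dots+e_{k_t}$ and $b^0=0$. Suppressing $x$, and writing $\wedge$ for the coordinatewise minimum, define
$$
M_t(\alpha)=\inf\{g_\beta:\beta\wedge b^t=\alpha\wedge b^t\},\qquad D_0=M_0,\qquad D_t=M_t-M_{t-1}.
$$
The sequence $M_t(\alpha)$ is non-decreasing and eventually equals $g_\alpha$. Hence $D_t\ge0$ and $\sum_tD_t=g_\alpha$. The layer $D_0$ is bounded and independent of $\alpha$.

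Fix $t\ge1$ and write $(l,j)=(k_t,j_t)$. If $\alpha_l<j-1$, then $D_t(\alpha)=0$. Otherwise write indices as $(i,y)$, where $i$ is coordinate $l$. The infima $M_t(\alpha)$ and $M_{t-1}(\alpha)$ are over sets $I\times R$ and $I'\times R$ respectively. Here $I\subseteq I'=\{j-1,j,\dots\}$, the set $I$ depends on $\alpha$ only through $\alpha_l$, and $R$ contains $\alpha_{-l}$. Put
$$
\phi(y)=\inf_{i\in I}g_{(i,y)}-\inf_{i\in I'}g_{(i,y)},
$$
so that $\inf_R\phi\le D_t(\alpha)\le\sup_R\phi$. Subtract $g_{(j-1,y)}$ inside both infima and apply (1) with $U=\{l\}$ and $U=\{k,l\}$. This yields
$$
0\le\phi\le C\eta_t,\qquad|\phi(y)-\phi(y-e_k)|\le C\eta_t2^{-w_ky_k}\quad(k\ne l).
$$
Each factor of $R$ is a singleton or $\{y_k\ge b_k^t\}$. Thus moving within $R$ only crosses levels that are listed after position $t$, and the oscillation of $\phi$ on $R$ is at most $C\eta_t^2$. We obtain
$$
D_t(\alpha)\le C\eta_t,\qquad|D_t(\alpha)-\phi(\alpha_{-l})|\le C\eta_t^2.
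$$

For $\alpha_k\ge1$, let $t(k)$ be the position of $(k,\alpha_k)$ in the list, so that $\eta_{t(k)}=h_k$. If $t<t(k)$, the ends of a $k$-edge of $\square_\alpha$ have the same truncation, so $s_{t,k}=0$. If $t\ge t(k)$, then $\eta_t\le h_k$, and the preceding estimates give
$$
s_{t,k}\le C\eta_t,\qquad\text{and}\qquad s_{t,k}\le C\eta_th_k\ \text{ if }k_t\ne k.
$$
Hence $\sum_ts_{t,k}\le Ch_k$. For distinct $k,k'$, at least one differs from $k_t$. Therefore
$$
\sum_t\min(s_{t,k},s_{t,k'})\le Ch_k\sum_{t\ge t(k')}\eta_t+Ch_{k'}\sum_{t\ge t(k)}\eta_t\le Ch_kh_{k'}.
$$
Lemma 3.1 applies with $r=2$. $\square$

**Remark 3.1 (Likelihoods bounded below).** If also $\inf_{\alpha,x}g_\alpha(x)>0$, the obstruction disappears. For a large $b\in\mathbb N_0^d$, use the non-negative layers
$$
D_*(\alpha)=g_{\alpha\wedge b}-\sum_{\beta\not\le b}(\Delta g_\beta)^-,\qquad D_\beta(\alpha)=\Delta g_\beta\,\mathbf 1\{\beta\le\alpha\}+(\Delta g_\beta)^-\quad(\beta\not\le b).
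$$
Then $s_{*,k}\le C\mathbf 1\{\alpha_k\le b_k\}$ and $s_{\beta,k}\le Ch_{[d]}(\beta)\mathbf 1\{\beta_k=\alpha_k\}$. So (3) holds with $r=d$, and $V_\alpha\le Ch_{[d]}$. Our lower bounds thus rely on states whose probability nearly vanishes at some indices. This can be caused by the likelihood or by a discretized prior.

#### 3.1.1 MIMC considerations

Let $w_i=w$ and charge $2^{\gamma|\alpha|}$ for one draw of an increment, where $\gamma>0$. This favours exact couplings, since Proposition 3.1(a) only asserts existence. The MIMC estimator sums, over a finite set $\mathcal I$, independent averages of $N_\alpha\ge1$ independent increments. Write
$$
E(\kappa)=2+\Big(\frac\gamma w-\frac\kappa d\Big)^+.
$$

**Proposition 3.3 (MIMC cost).** Consider the cost of a mean square error of at most $\varepsilon^2$, as $\varepsilon\to0$.

(a) Under Assumption 2.1, cost $O(\varepsilon^{-E(\kappa)}|\log\varepsilon|^C)$ is attainable, with $\kappa=2d$ for approximate couplings and $\kappa=2$ for global exact couplings. The logarithm is absent if $\gamma/w<\kappa/d$.

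(b) There is a model satisfying Assumption 2.1 in which every global exact coupling requires cost at least $c\varepsilon^{-E(2)}$. There is another in which every choice of local exact couplings requires at least $c\varepsilon^{-E(\kappa(d))}$. These bounds hold for all $\mathcal I$ and $N_\alpha$.

*Proof.* (a) By (2), and by Proposition 3.1(a) with $h^{(2)}\le h_{[d]}^{2/d}$, the variances are $O(2^{-\kappa w|\alpha|/d})$. The set $\mathcal I=\{|\alpha|\le L\}$ has bias at most $\varepsilon/2$ for some $L$ with $2^{wL}\le C\varepsilon^{-1}|\log\varepsilon|^{d-1}$. The usual allocation of samples [7] costs at most
$$
C\varepsilon^{-2}\Big(\sum_{|\alpha|\le L}2^{(\gamma-\kappa w/d)|\alpha|/2}\Big)^2+\sum_{|\alpha|\le L}2^{\gamma|\alpha|}.
$$
Since $\kappa\le2d$, this has the stated order.

(b) Take the models of Propositions 3.1(b) and 3.2, with equally spaced windows on the diagonal, and let $\kappa$ be $2$ or $\kappa(d)$ respectively. Add the constant $K\sum_{\beta\le\alpha}h_{[d]}(\beta)$ to $\varphi_\alpha$. This preserves regularity and all variances. For large $K$ it gives $\mathbb E[Y_\alpha]\ge h_{[d]}(\alpha)$ for every $\alpha$.

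The bias constraint now forces $\alpha\in\mathcal I$ whenever $h_{[d]}(\alpha)>\varepsilon$, and the variance constraint forces $N_\alpha\ge V_\alpha\varepsilon^{-2}$. Put $\delta_m=\min_{W_m}h_{[d]}$. Every large $m$ with $\delta_m>\varepsilon$ bounds the cost below by $c\varepsilon^{-2}\delta_m^{\kappa/d-\gamma/w}$. Take a fixed $m$ if $\gamma/w\le\kappa/d$. Otherwise take the last such $m$, for which $\delta_m\le C\varepsilon$. $\square$

For example, if $d=3$ and $w=\gamma$, weights give cost $\varepsilon^{-2}$, whereas global exact couplings can require $\varepsilon^{-7/3}$. Both exact exponents tend to $E(0)=2+\gamma/w$ as $d\to\infty$. This is the exponent obtained by sampling all corners independently.

## 4 Lower Bounds for a Two-State Model

Let $P$ be uniform on $\{0,1\}$, and let $g_\alpha(1)=\theta_\alpha$ and $g_\alpha(0)=1-\theta_\alpha$. Then $\pi_\alpha$ is Bernoulli$(\theta_\alpha)$. Since $Z_\alpha=1/2$, the weighted increment contains no unknown normalizing constant.

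We shall have $\theta_\alpha\le2^{-d-1}$ and $\varphi_\alpha(0)=0$. Under any exact coupling $\mathbb P(Y_\alpha\ne0)\le1/2$, so the Cauchy–Schwarz inequality gives
$$
V_\alpha\ge\tfrac12\mathbb E[Y_\alpha^2].\tag{4}
$$

Say that a function has *order $r$* if it is a sum of functions that each depend on at most $r$ coordinates.

**Lemma 4.1 (Embedding).** Let $f:\{0,\dots,n-1\}^d\to[0,\infty)$ have order $r$, where $2\le r\le d$. For any sequence of windows of width $n$, there are $\delta>0$ and a regular array $0\le\theta\le2^{-d-1}$ such that
$$
\theta_{a^m+x}=\delta\,h^{(r)}(a^m)f(x)\qquad\text{for all }m\text{ and }x.
$$

*Proof.* Write $f=\sum_{1\le|U|\le r}f_U(x_U)$ and $K=\sum_U\|f_U\|_\infty$. For a given $m$, let $\chi_k=\mathbf 1\{0\le\alpha_k-a_k^m<n\}$ and $N=\sum_k\chi_k$. Extending each $f_U$ by zero, set
$$
F_m(\alpha)=\sum_Uf_U\big((\alpha-a^m)_U\big)+KN(d-N).
$$
This is zero if $N=0$, equals $f(\alpha-a^m)$ if $N=d$, and is non-negative in the other cases. It has order $r$. Put $\theta=\delta\sum_mh^{(r)}(a^m)F_m$. The coefficients decrease at least geometrically, so a small $\delta$ gives the required bound. On $W_m$ only the $m$th term contributes.

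For regularity, fix $\alpha$ and let $U=\{k:\alpha_k\ge1\}$. If $\Delta F_m(\alpha)\ne0$, then $|U|\le r$ and $\alpha_k\le a_k^m+n$ for every $k\in U$. For such $m$,
$$
h^{(r)}(a^m)\le h_U(a^m)\le Ch_U(\alpha)=Ch_{[d]}(\alpha).
$$
Summing the geometric series over these $m$ completes the proof. $\square$

*Proof of Proposition 3.1(b).* Take $n,p,f,\psi$ from Lemma A.1, and apply Lemma 4.1 with $r=2$. Given a global exact coupling, put $B(x)=X_{a^m+x}$ and $A=\sum_x\psi(x)B(x)$. Almost surely $B$ vanishes wherever $f$ does. Parts (ii) and (iii) of Lemma A.1 give
$$
|A|<p,\qquad\mathbb E[A]=\delta h^{(2)}(a^m).
$$

Let $\mathcal E$ be the event that $Y_{a^m+x}\ne0$ for some $x\in\{1,\dots,n-1\}^d$. Write $x^U$ for $x$ with its coordinates in $U$ set to zero. Off $\mathcal E$, summing the mixed differences over the box $\prod_k\{1,\dots,x_k\}$ gives
$$
\sum_{U\subseteq[d]}(-1)^{|U|}B(x^U)=0.
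$$
This identity is automatic if some $x_k=0$. So, off $\mathcal E$, the function $B$ is a sum of integer-valued functions that each ignore a coordinate. By Lemma A.1(i), $p$ divides $A$, and hence $A=0$.

It follows that $\delta h^{(2)}(a^m)\le p\,\mathbb P(\mathcal E)$. Some $\alpha\in W_m$ therefore has $\mathbb P(Y_\alpha\ne0)\ge\delta h^{(2)}(a^m)/(pn^d)$. As $Y_\alpha$ is an integer, (4) concludes the proof. $\square$

**Remark 4.1 (Antithetic samples).** For any fixed $R$, the bound also holds for the average of $R$ arbitrarily dependent global exact couplings. Take $p>Rd^d$ in Lemma A.1, divide $\delta$ by $R$, and let $B$ be the sum of the copies.

The next proof shares the zeros of a polynomial between two characteristics. This idea comes from Frankl and Wilson [6] and Barrington, Beigel and Rudich [2].

*Proof of Proposition 3.2.* Let $p\le d+1$ be an odd prime and $J=\lfloor(d+1)/p\rfloor$. On $\{0,1\}^d$ define
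$$
f(s)=\prod_{j=1}^J(|s|-jp)(|s|-jp+1).
$$
Each factor is a product of consecutive integers, so $f\ge0$. Also $f(0)>0$, and $f$ has order $2J\le d$. Since $d\le p(J+1)-2$, every $s\ne0$ with $f(s)>0$ has $|s|$ congruent to one of $1,\dots,p-2$ modulo $p$.

Apply Lemma 4.1 with $n=2$, $r=2J$ and $a^m=(2m,\dots,2m)$. Take the regular quantity of interest
$$
\varphi_\beta(x)=\frac{x}{1+\zeta_\beta},\qquad\zeta_\beta=\frac1{2d}\sum_ih_i(\beta).
$$
Let $\alpha=(2m+1,\dots,2m+1)$ and $h=2^{-2mw}$. Then $\square_\alpha=W_m$ and $\zeta_{a^m+s}=hL(|s|)$, where $L$ is a non-constant affine function that does not depend on $m$. For a local exact coupling let $B=\{s:X_{a^m+s}=1\}$. Almost surely $B\subseteq\{f>0\}$, and
$$
Y_\alpha=(-1)^d\sum_{j\ge0}(-h)^j\mu_j(B),\qquad\mu_j(B)=\sum_{s\in B}(-1)^{|s|}L(|s|)^j.
$$

Put $q(t)=\prod_{i=1}^{p-2}(t-i)$. If $0\in B$, then
$$
\sum_{s\in B}(-1)^{|s|}q(|s|)\equiv q(0)\not\equiv0\pmod p.
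$$
Since $q$ is a linear combination of $1,L,\dots,L^{p-2}$, some $\mu_j(B)$ with $j\le p-2$ is non-zero. There are finitely many sets $B$. So for all large $m$, $|Y_\alpha|\ge ch^{p-2}$ whenever $0\in B$. This proves
$$
\mathbb P\big(|Y_\alpha|\ge ch^{p-2}\big)\ge\delta f(0)h^{2J}.\tag{5}
$$
By (4), $V_\alpha\ge ch^{2J+2p-4}$. Now choose the best $p$. $\square$

We do not know whether $\sqrt d$ is the optimal order for local couplings.

Finally, consider the setting of [9] in which the priors $P_\beta$ are themselves discretized. They are coupled by some $Q_\alpha$, and one samples $\Pi_\alpha\propto G_\alpha Q_\alpha$. Proposition 3.1 of [9], in the arXiv version, makes three assumptions:

- (A1) The likelihood is bounded above and away from zero.
- (A2) For each bounded $\varphi$, the increment under $Q_\alpha$ has variance at most $C_2(\alpha)^2$, and its expectation against any bounded function is at most $C_1(\alpha)$ in modulus, where $C_1,C_2\to0$.
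- (A3) The Markov kernel is reversible and satisfies a uniform Doeblin condition.

It asserts that the average of $N$ weighted increments has mean square error at most $CD(\alpha)/N$, where $D=\max\{C_1^2,C_2^2,C_1C_2\}$. The next result shows that a further hypothesis is needed.

**Proposition 4.1 (Discretized priors).** Let $d\ge37$ and $w_i=w$. There is a three-state model satisfying (A1)–(A3) with $D(\alpha)\le Ch_{[d]}(\alpha)$, in which the following holds for every choice of $Q_\alpha$ and $G_\alpha>0$. At $\alpha=(\ell,\dots,\ell)$, with $\ell$ large and odd, the weighted increment has variance at least $c\,2^{-6\sqrt d\,w\ell}$, which is not $O(h_{[d]}(\alpha))$.

*Proof.* Keep the notation of the last proof, with $p\in(\sqrt d,2\sqrt d]$. On $\{0,1,2\}$ put $P_\beta(1)=\theta_\beta$ and $P_\beta(2)=\zeta_\beta$. Let $g(0)=g(1)=1/4$, $g(2)=1/2$ and $\varphi=\mathbf 1_{\{1\}}$. Then (A1) holds, and independent sampling satisfies (A3). The prior probabilities are regular, so the coupling of Lemma B.1 satisfies (A2) with $C_1,C_2^2\le Ch_{[d]}$.

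Here $Z_\beta=(1+\zeta_\beta)/4$. For arbitrary $Q_\alpha$ and $G_\alpha$, the weighted increment is therefore
$$
\widetilde Y_\alpha=\frac{Q_\alpha(G_\alpha)}{G_\alpha}\sum_{\beta\in\square_\alpha}(-1)^{|\alpha-\beta|}\frac{\mathbf 1\{X_\beta=1\}}{1+\zeta_\beta}.
$$
Under $Q_\alpha$ the indicators form a local exact coupling of the Bernoulli$(\theta_\beta)$ laws. By (5), $\mathbb E_{\Pi_\alpha}|\widetilde Y_\alpha|\ge ch^{2J+p-2}$. By regularity, $|\mathbb E_{\Pi_\alpha}\widetilde Y_\alpha|\le Ch^d$. The variance is thus at least $ch^{4J+2p-4}-Ch^{2d}$, and $4J+2p-4\le6\sqrt d<d$. $\square$

## Appendix A. Technical Result

A *line* in a product set is obtained by fixing all coordinates but one.

**Lemma A.1 (A modular obstruction of order two).** Let $d\ge2$ and let $p>d^d$ be prime. There are an $n$, a function $f:\{0,\dots,n-1\}^d\to[0,\infty)$ of order two, and an integer-valued function $\psi$ on the same set, such that:

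(i) the sum of $\psi$ over every line is divisible by $p$;

(ii) $\sum_{x:f(x)>0}|\psi(x)|\le d^d$;

(iii) $\sum_x\psi(x)f(x)=1$.

Step 1 below glues polynomials by taking $p$th powers, a familiar device in positive characteristic; see [10]. Step 3 uses the standard chromatic subdivision from distributed computing [8, 11]. All the facts needed are proved here.

*Proof.* **Step 1: a polynomial.** Work over $\mathbb F_p$, with one variable $z_e$ for each two-element set $e\subseteq[d]$. For each $k$, let $y_k$ be one of the variables $z_e$ with $k\in e$. Let $I_k$ be the homogeneous ideal generated by the differences $z_e-y_k$ with $k\in e$. We construct homogeneous polynomials $H_k$ of degree $p^{k-1}$ such that
$$
H_k\equiv y_l^{p^{k-1}}\pmod{I_l}\qquad\text{for all }l\le k.
$$
Start with $H_1=y_1$. Given $H_{k-1}$, put $s=p^{k-2}$ and $F=H_{k-1}-y_k^s$. For $l<k$, modulo $I_l+I_k$ we have
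$$
H_{k-1}\equiv y_l^s\equiv z_{\{k,l\}}^s\equiv y_k^s.
$$
Thus $F\in I_l+I_k$ for every $l<k$. As $p\ge k-1$,
$$
F^p\in\prod_{l<k}(I_l+I_k)\subseteq I_1\cdots I_{k-1}+I_k.
$$
Write accordingly $F^p=F'+F''$, with both terms homogeneous of degree $ps$. In characteristic $p$,
$$
H_k:=H_{k-1}^p-F'=y_k^{ps}+F'',
$$
which has the required properties.

Let $q=p^{d-1}$. For each $k$, the polynomial $1-H_d$ vanishes identically when all $z_e$ with $k\in e$ are set to 1. Write it as $\sum_v\omega(v)z^v$, where $v=(v_e)$, with integer representatives $\omega(v)\in\{0,\dots,p-1\}$. Then:

- $\omega(0)=1$, and every other $v$ with $\omega(v)\ne0$ has $\sum_ev_e=q$;
- for each $k$, the sum of $\omega$ over $(v_e)_{e\ni k}$, with the other entries fixed, is divisible by $p$.

**Step 2: a product set.** Let coordinate $k$ be a vector $x_k=(x_{kl})_{l\ne k}$ in $\mathsf A_k=\{0,\dots,q\}^{d-1}$. For $0\le j\le q$ define, on $\{0,\dots,q\}^2$,
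$$
\sigma_j=\mathbf 1_{(j,0)}+\mathbf 1_{(0,j)}-\mathbf 1_{(j,j)}.
$$
Summing $\sigma_j$ over either argument gives the indicator that the other is zero, whatever $j$ is. On the support of $\sigma_j$, the larger argument equals $j$. Put
$$
\psi_0(x)=\sum_v\omega(v)\prod_{k<l}\sigma_{v_{\{k,l\}}}(x_{kl},x_{lk}),\qquad f_0(x)=1-\frac1q\sum_{k<l}\max(x_{kl},x_{lk}).
$$
After summation over $x_k$, the product no longer depends on $(v_e)_{e\ni k}$. So all line sums of $\psi_0$ are divisible by $p$. Also $\psi_0(0)=f_0(0)=1$, and $f_0=0$ at every other point where $\psi_0\ne0$. The function $f_0$ has order two and satisfies $f_0\ge1-\binom d2$. It remains to obtain non-negativity.

**Step 3: non-negativity.** A *label* in direction $k$ is a pair $(S_k,u^k)$, where $k\in S_k\subseteq[d]$ and $u^k\in\prod_{i\in S_k}\mathsf A_i$. Every direction has the same number $n$ of labels, and we identify them with $0,\dots,n-1$. A label is *forbidden* if $S_k=[d]$ and $\psi_0(u^k)=0$. Labels in directions $k\ne l$ are *compatible* if:

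- one of $S_k,S_l$ contains the other, and $u^k,u^l$ agree on the smaller set;
- $k\in S_l$ implies $S_k\subseteq S_l$, and $l\in S_k$ implies $S_l\subseteq S_k$.

Given a tuple of labels, let $x_k$ be the $k$th component of $u^k$. Define
$$
f=f_0(x)+\binom d2\big(\#\{\text{forbidden labels}\}+\#\{\text{incompatible pairs}\}\big).
$$
This has order two.

Suppose all pairs are compatible. The sets $S_k$ then form a chain ending in $[d]$, and $S_k$ is the smallest member of the chain that contains $k$. Each $u^k$ is the restriction of $x$ to $S_k$. Compatible tuples therefore correspond bijectively to pairs $(x,\mathcal P)$, where $\mathcal P$ is an ordered partition of $[d]$ and $S_k$ is the union of the blocks up to the one containing $k$.

A tuple with no penalty consequently has $\psi_0(x)\ne0$, and so $f\in\{0,1\}$. A tuple with a penalty has $f\ge1$. Thus $f\ge0$. Define
$$
\psi(x,\mathcal P)=(-1)^{d-|\mathcal P|}\psi_0(x),
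$$
where $|\mathcal P|$ is the number of blocks, and set $\psi=0$ on tuples that are not compatible.

To prove (i), consider a line in direction $k$. If $k$ shares its block, split off $\{k\}$ immediately before the rest of that block. If $\{k\}$ is a block and is not last, merge it with the next block. These operations are mutually inverse. They reverse the sign of $\psi$ and preserve $x$ and all labels other than the $k$th. The corresponding terms cancel.

In the remaining terms $\{k\}$ is the last block. The other labels then determine $\mathcal P$ and $x_{-k}$, and leave $x_k$ free. These terms, if there are any, sum to $\pm\sum_{x_k}\psi_0(x)$, which is divisible by $p$.

On the support of $\psi$ there is no penalty, so $f=\mathbf 1\{x=0\}$ there. The sum in (ii) is therefore the number of ordered partitions of $[d]$, which is at most $d^d$. The sum in (iii) is $\sum_{\mathcal P}(-1)^{d-|\mathcal P|}$. The same cancellation with $k=d$ reduces it to the corresponding sum for $[d-1]$. By induction it equals 1. $\square$

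## Appendix B. Coupling a Single Mixed Difference

**Lemma B.1.** Let $\alpha\ne0$, and let $P_\beta$, $\beta\in\square_\alpha$, be laws on a finite set. They have a coupling such that
$$
\mathbb P\Big(\sum_{\beta\in\square_\alpha}(-1)^{|\alpha-\beta|}\delta_{X_\beta}\ne0\Big)\le\frac12\sum_x|\Delta P_\alpha(x)|.
$$

*Proof.* Let $\mu_1,\dots,\mu_K$ be the laws with positive sign and $\nu_1,\dots,\nu_K$ those with negative sign. Denote their sums by $\mu$ and $\nu$. Choose a non-negative matrix $\Gamma(x,y)$ with marginals $\mu,\nu$ and diagonal $\min(\mu,\nu)$. Its off-diagonal mass is the right side of the claim. With $0/0=0$, put
$$
\Gamma_{ij}(x,y)=\Gamma(x,y)\frac{\mu_i(x)\nu_j(y)}{\mu(x)\nu(y)}.
$$
The total masses $|\Gamma_{ij}|$ form a doubly stochastic matrix. By Birkhoff's theorem [4], this is a convex combination of permutation matrices. So there is a random permutation $\sigma$ with $\mathbb P(\sigma(i)=j)=|\Gamma_{ij}|$.

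Given $\sigma$, draw the $i$th positive and the $\sigma(i)$th negative variable jointly from $\Gamma_{i\sigma(i)}/|\Gamma_{i\sigma(i)}|$. Summing over $j$, respectively $i$, shows that the marginals are $\mu_i$ and $\nu_j$. The expected number of unequal pairs is the off-diagonal mass of $\Gamma$. If there are none, the signed sum vanishes. $\square$
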